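# Nash equilibrium as a ground state: exponential cost for classical Hamiltonians affine in the payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics describes a game by a Hamiltonian built from its payoffs, whose ground state should be a Nash equilibrium. For potential games with two strategies, one spin per player suffices. Here we determine the cost of extending this description to all games with $N$ players and two strategies. If the Hamiltonian is classical and affine in the payoffs, then $2^{\Theta(N)}$ spins are necessary and sufficient for a small constant accuracy. The lower bound allows any temperature, hidden spins, many-body couplings and adaptive rounds of sampling. It already holds for Public Goods games with arbitrary selective punishments. In contrast, an affine Hamiltonian with non-commuting many-body terms needs only $O(N)$ qubits.

## I. Introduction

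A Nash equilibrium (NE) is a profile of strategies from which no player gains by deviating alone [1]. Its definition involves one optimization per player, whereas a physical ground state involves a single one. Potential games reconcile the two notions [2]. Their incentives derive from one function, and players who occasionally err settle into its Boltzmann distribution [3,4].

This success has motivated other recipes for turning payoffs into an energy. One may use the total payoff [5], or the potential component of the game [4,6]. Nakamura, Contesini and Martinez [7] observed that the total payoff selects the wrong state in the Public Goods game. They corrected it with *cooperation risk* operators, aiming at the NE as the ground state, and proposed the method as a basis for more complex games. In all these recipes the energy is affine in the payoffs, once any mean fields are fixed. Nonlinear energies can encode equilibria directly. The total regret is one example, and the quadratic loss of Ref. [8] is another.

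It is natural to ask whether some affine recipe of reasonable size works for every game. Existing hardness results do not decide this. Approximate equilibria require $2^{\Omega(N)}$ payoff queries [9–11] and $2^{\Omega(N)}$ bits of communication [12]. However, a Hamiltonian may involve all payoffs at once, and its ground state is supplied for free. Indeed, exact equilibria of potential games are hard in both of those models [13], although $N$ spins describe them. Minimizers of affine functions are also studied in property elicitation [14], where a gap between solving equations and minimizing has been proved for central moments [15]. That gap concerns the dimension of exact reports.

Here we show that every classical affine recipe for general games needs exponentially many spins, and that non-commuting operators reduce this number to $O(N)$. The paper is organized as follows. We start from the Public Goods game, define classical descriptions and state the lower bound. Next, we prove it using a family of asymmetric games. Finally, we construct the quantum Hamiltonian.

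## II. Classical descriptions

Each player $k=0,\dots,N-1$ cooperates ($n_k=1$) or defects ($n_k=0$). A game is a table of payoffs $u=(u_k(n))\in\mathbb R^{N2^N}$. We call it *bounded* if all payoffs lie in $[-1,1]$. In a mixed profile $x\in[0,1]^N$, players cooperate independently with probabilities $x_k$.

Following Ref. [7], the cooperation risk of player $k$ is $\mu_k(x)=-\partial\,\mathbb E u_k/\partial x_k$. It is linear in $u$ and multilinear in $x$. The most that she gains by deviating is her regret $\rho(x_k,\mu_k(x))$, where

$$\rho(p,\nu)=p\max(\nu,0)+(1-p)\max(-\nu,0).$$

We call $x$ an *$\varepsilon$-NE* if the average regret of the players is at most $\varepsilon$. This is weaker than bounding every regret, so our lower bound covers that notion too.

Consider first the Public Goods game with benefit $b$, cost $c$ and punishment $\gamma$. Its risk is $\mu_k=c-b/N-(\gamma b/N)\sum_{\ell\ne k}x_\ell$ [7], and it is a potential game. For any potential game, switching the players on one at a time shows that

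$$E_u(n)=\sum_k n_k\,\mu_k(n_0,\dots,n_{k-1},0,\dots,0)$$

is minus a potential. This energy is linear in $u$, and all its ground states are NE.

For general games we allow much more freedom. A *round* draws a configuration of finitely many two-level spins with probability proportional to $e^{-\beta E_u}$. The energy of each configuration is an arbitrary affine function of $u$. Any $\beta\in[0,\infty]$ is allowed, and $\beta=\infty$ means a uniformly chosen ground state.

A *classical description with $m$ spins* is a sequence of rounds that samples at most $m$ spins in total. The size, the affine functions and the temperature of each round may depend on earlier samples and on random numbers independent of $u$. An arbitrary read-out, independent of $u$, converts the record $s$ of all samples into a mixed profile $x(s)$.

A single round includes every diagonal affine Hamiltonian, with hidden spins and couplings of any order and strength. Several rounds include the iteration of self-consistent risks from sampled averages. They also include algorithms that query payoffs, at one spin per binary digit. Our main result is the following.

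**Theorem 1.** *There are constants $\varepsilon,\kappa>0$ such that the following holds for all large $N$. For every classical description with at most $2^{\kappa N}$ spins, there is a bounded game for which*

1. *$x(s)$ is an $\varepsilon$-NE with probability at most $2^{-\kappa N}$;*
2. *the thermal average of $x(s)$ lies outside the convex hull of the $\varepsilon$-NE.*

The exponential order is optimal. Let the spins store a game $u'$ from a grid of mesh at most $\varepsilon$, with energy $|u'|^2-2u'\cdot u$. The ground states are the grid games nearest to $u$, and an NE of such a game is an $\varepsilon$-NE of $u$. This takes $O(N2^N\log(1/\varepsilon))$ spins.

The independence of the players is essential. Suppose that round $\tau$ uses the one-body energy $\sum_k n_k\sum_{\tau'<\tau}\mu_k(n^{\tau'})$, where $n^{\tau'}$ are the earlier samples. This is the exponential weights rule. With suitable $\beta$, it yields a *correlated* equilibrium with expected average regret $\varepsilon$ in $O(\varepsilon^{-2})$ rounds [16].

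The proof uses only two properties of a description. Once its auxiliary random numbers are fixed, there are at most $2^m$ records, and

$$u\mapsto P_u(s)\ \text{ is log-concave for each record } s. \tag{1}$$

Indeed, $-\beta E_u-\ln Z(u)$ is concave in $u$, where $Z$ is the partition function. Log-concavity survives both the limit $\beta\to\infty$ and products over rounds.

## III. Classical descriptions of asymmetric games

We build games whose equilibria reveal the end of a hidden path. This strategy goes back to Refs. [9,17], and the use of error-correcting codes in it is due to Rubinstein [11]. In our version, the payoffs are affine in the edge weights, while the equilibrium reveals the same endpoint whatever their signs. A deleted edge therefore lies halfway between two versions of a present edge. We will show that Eq. (1) prevents a small description from noticing such a deletion.

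Fix

$$\delta=10^{-3},\quad \eta=\delta/30,\quad \varepsilon=\eta/54,\quad M=\lfloor N/8\rfloor,\quad Q=\lfloor e^{\eta^2M/50}\rfloor,\quad J=Q^{10}.$$

Throughout, $N$ is large. Split $\{1,\dots,QJ\}$ into blocks $I_1,\dots,I_J$ of size $Q$, and let $V=\{1,2,3,4\}\times\{0,\dots,QJ\}$. A permutation $\pi$ of $\{0,\dots,QJ\}$ defines the edges

$$(\ell,i)\to(\ell+1,i)\quad(\ell\le3),\qquad (4,i)\to(1,\pi(i))\quad(\pi(i)\neq0).$$

This graph consists of a path from $o=(1,0)$ to $\omega=(4,\pi^{-1}(0))$, together with cycles of length at least four. We write $v^+$ and $v^-$ for the successor and predecessor of $v$. Terms that refer to a missing vertex are zero.

For vectors in $\mathbb R^M$, define the overlap $(\xi,a)=M^{-1}\sum_l\xi_la_l$. Fix patterns $\xi_v\in\{\pm1\}^M$, independent of $\pi$, such that

$$|(\xi_v,\xi_w)|\le\eta\qquad(v\neq w). \tag{2}$$

Random patterns work with positive probability by Hoeffding's inequality, since $|V|^2e^{-\eta^2M/2}\to0$.

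A *table* $t$ assigns vectors $t_v^+,t_v^-\in\mathbb R^M$ to each vertex. Given $z\in\mathbb R^J$, give weight $z_j$ to the edges entering $\{1\}\times I_j$, and weight $1$ to the other edges. In the table $t(\pi,z)$, the vector $t_v^\pm$ is $\xi_{v^\pm}$ multiplied by the weight of the edge between $v$ and $v^\pm$.

Next we define a response to any $a=(a^0,a^+,a^-,a^\star)\in[-1,1]^{4M}$. Let $\tilde h=(\mathbf 1,a^\star)$, where $\mathbf 1$ is the all-ones vector, and let

$$\tilde g_v=(\xi_v,a^0)+(1+\tilde h)\,|(\xi_v,a^+)|+(1-\tilde h)\,|(\xi_v,a^-)|+\max(-\tilde h,0)\,1_{v=o}.$$

Let $v(a)$ maximize $\tilde g_v$, with ties broken in a fixed order. Put $\chi(a)=1$ if the maximum exceeds $0.9$, and $\chi(a)=-1$ otherwise. The response is

$$T(a)=(T^0,T^+,T^-,T^\star)=\big(\xi_{v(a)},\ t^+_{v(a)},\ t^-_{v(a)},\ \chi(a)\mathbf 1\big).$$

Neither $v(a)$ nor $\chi(a)$ depends on $t$, so $T(a)$ is affine in $t$.

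**Lemma 1.** *Let $t=t(\pi,z)$ with $z\in\{\pm1\}^J$. Let $a\in[-1,1]^{4M}$ be random, and suppose that with probability at least $1-\eta$,*

$$|(\xi,a^i-\mathbb ET^i)|\le2\eta\quad\text{for all } i\in\{0,+,-,\star\},\ \xi\in\{\xi_v\}_{v\in V}\cup\{\mathbf 1\}. \tag{3}$$

*Then $(\xi_\omega,\mathbb Ea^0)>0.99$.*

*Proof.* Let $y_v=\mathbb P(v(a)=v)$ and $h=\mathbb E\chi(a)$. Define

$$g_v=y_v+(1+h)y_{v^-}+(1-h)y_{v^+}+\max(-h,0)\,1_{v=o}.$$

At $h=0$, this is the gradient of a quadratic form of Motzkin–Straus type [18]. The parameter $h$ adds a drift along the edges. Put $\lambda=\max_vg_v$ and $B=\{v:g_v\ge\lambda-\delta\}$.

On the event (3), Eq. (2) shows that $(\xi_v,a^0)$, $|(\xi_v,a^+)|$ and $|(\xi_v,a^-)|$ are within $3\eta$ of $y_v$, $y_{v^-}$ and $y_{v^+}$, respectively. Also $|\tilde h-h|\le2\eta$. Hence $|\tilde g_v-g_v|\le13\eta<\delta/2$ for all $v$ on this event. It follows that

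$$y(B)\ge1-\eta,\qquad \lambda\le0.8\Rightarrow h\le-0.9,\qquad \lambda\ge0.95\Rightarrow h\ge0.9. \tag{4}$$

If $\lambda\le0.8$, then $g_o\ge0.9$, a contradiction. Thus $\lambda>0.8$. The sum of $g$ over a cycle is at most $3<4(\lambda-\delta)$, so $B$ contains no whole cycle.

Suppose $h\ge0$. Take any $v\in B$ with no predecessor in $B$. Assume that $v\ne\omega$, and put $w=v^+$. Since $y_{v^-}\le\delta$,

$$y_w+(1+h)y_v+(1-h)y_{w^+}\le g_w\le\lambda\le g_v+\delta\le y_v+(1-h)y_w+3\delta .$$

Therefore

$$y_v+y_w\ge\lambda-3\delta>3/4,\qquad h(y_v+y_w)+(1-h)y_{w^+}\le3\delta.$$

These give $h\le4\delta$ and $y_{w^+}\le4\delta$. At a vertex outside $\{v^-,v,w,w^+\}$, the value of $g$ involves neither $y_v$ nor $y_w$, so it is at most $1/2+4\delta<\lambda-\delta$. Hence $B\subseteq\{v,w,w^+\}$, and $\lambda\ge y_v+y_w\ge1-5\delta$. Now Eq. (4) gives $h\ge0.9$, a contradiction.

So $v=\omega$. Moving backwards within $B$ from any vertex leads to such a $v$, and $\omega$ has no successor. Thus $B=\{\omega\}$.

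If $h<0$, apply the same argument with the edges reversed, with $|h|$ in place of $h$ and $o$ in place of $\omega$. The displayed chain remains valid, because the last term of $g$ is nonnegative and vanishes at $v\neq o$. We obtain $B=\{o\}$. Then $\lambda\ge y_o\ge1-\eta$, and Eq. (4) contradicts $h<0$.

We conclude that $y_\omega\ge1-\eta$. Hence $(\xi_\omega,a^0)\ge1-4\eta$ on the event (3), and $(\xi_\omega,\mathbb Ea^0)\ge1-6\eta$. ∎

We enforce Eq. (3) with pairs of players, as in the gadgets of Ref. [19]. Write strategies as signs $2n_k-1$. For each of the $4M$ coordinates $l$, a *writer* chooses $a_l$ and a *checker* chooses $a'_l$. Their respective payoffs are

$$a_la'_l\qquad\text{and}\qquad a'_l\,[T_l(a)-a_l]/3 .$$

The remaining $N-8M$ players receive zero. The resulting game $u[t]$ is affine in $t$. It is bounded when all entries of $t$ lie in $[-2,2]$.

**Lemma 2.** *For $z\in\{\pm1\}^J$, every $2\varepsilon$-NE of $u[t(\pi,z)]$ satisfies $(\xi_\omega,\mathbb Ea^0)>0.99$.*

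*Proof.* Fix $l$, and put $\alpha=\mathbb Ea_l$, $\alpha'=\mathbb Ea'_l$ and $d=\mathbb ET_l-\alpha$. The two regrets are $\rho_{\rm w}=|\alpha'|-\alpha\alpha'$ and $\rho_{\rm c}=(|d|-\alpha'd)/3$. Since $|\mathbb ET_l|\le1$,

$$|d|=3\rho_{\rm c}+\alpha'\,\mathbb ET_l-\alpha\alpha'\le3\rho_{\rm c}+\rho_{\rm w}.$$

Summing over $l$ gives $\|\mathbb Ea-\mathbb ET\|_1\le6N\varepsilon\le\eta M$.

The writers play independently. By Hoeffding's inequality, all overlaps in Eq. (3) are within $\eta$ of their means, except with probability at most $8(|V|+1)e^{-\eta^2M/2}\le\eta$. Lemma 1 applies. ∎

We now turn to the description. The next lemma says that a log-concave law with few outcomes barely changes when one random sign is replaced by zero. Its count of frozen coordinates is in the spirit of the coding lemma of Ref. [20].

**Lemma 3.** *Let $p(z)=(p_s(z))_s$, for $z\in\mathbb R^J$, be positive probability vectors on at most $2^m$ outcomes, with $m$ an integer. Suppose that each $f_s=-\ln p_s$ is convex and smooth, with $|\nabla f_s|\le L\sqrt{2f_s}$. Choose $z\in\{\pm1\}^J$ and $j\in\{1,\dots,J\}$ uniformly and independently. Let $z^\circ$ be $z$ with its $j$-th coordinate set to zero. Then, for every integer $1\le r\le J$,*

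$$\mathbb E\,\|p(z)-p(z^\circ)\|_{\rm TV}\le\frac{m+1}{r}+\frac{2rL(\sqrt{2m}+L)}{\sqrt J}. \tag{5}$$

*Proof.* Draw $s$ from $p(z)$, and then draw $U$ uniformly from $[0,p_s(z)]$. The left side of Eq. (5) equals $\mathbb P(U>p_s(z^\circ))$. Generate $j$ by choosing an independent uniform $r$-subset $R$ of the coordinates, and then a uniform element of $R$. Let

$$A=\{z'\in\{\pm1\}^J:\ z'=z\text{ outside }R,\ \ p_s(z')\ge U\}.$$

This set contains $z$. Call a coordinate in $R$ *frozen* if it is constant on $A$. If $F$ coordinates are frozen, then $|A|\le2^{r-F}$.

Condition on $R$ and on $z$ outside $R$. Then $A$ and $F$ are functions of $(s,U)$, and this pair has density $2^{-r}|A|$. For each integer $i\ge1$,

$$\mathbb P(F\ge i)=\sum_s\int_0^1 2^{-r}|A|\,1_{F\ge i}\,dU\le2^{m-i}.$$

Thus $\mathbb EF\le m+1$, and $j$ is frozen with probability at most $(m+1)/r$.

If $j$ is not frozen, some $z'\in A$ has $z'_j\,\partial_jf_s(z^\circ)\ge0$. By convexity,

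$$f_s(z')\ge f_s(z^\circ)+\nabla f_s(z^\circ)\cdot(z'-z^\circ)\ge f_s(z^\circ)-\theta,\qquad \theta=2\sum_{i\in R\setminus\{j\}}|\partial_if_s(z^\circ)|.$$

Hence $U\le e^\theta p_s(z^\circ)$. If also $U>p_s(z^\circ)$, then $\ln U$ lies in an interval of length $\theta$ determined by $(z,s,R,j)$. Given these variables, $\ln(p_s(z)/U)$ is a standard exponential variable, whose density is at most one. This case therefore has probability at most $\mathbb E\theta$.

Given $(z,s,j)$, each $i\ne j$ lies in $R$ with probability at most $r/J$. By the Cauchy–Schwarz inequality,

$$\mathbb E\theta\le 2rJ^{-1/2}\,\mathbb E|\nabla f_s(z^\circ)|.$$

The gradient hypothesis makes $\sqrt{2f_s}$ an $L$-Lipschitz function, so $|\nabla f_s(z^\circ)|\le L(\sqrt{2f_s(z)}+L)$. Finally, $\mathbb Ef_s(z)$ is the mean entropy of $p(z)$, which is at most $m$. Jensen's inequality gives Eq. (5). ∎

*Proof of Theorem 1.* Consider a description with $m\le Q$ spins, and fix its auxiliary random numbers.

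Each record $s$ provides a guess for $\omega$. Let $\bar a(s)\in[-1,1]^M$ be the mean of $a^0$ under $x(s)$. For $v\neq w$, Eq. (2) gives

$$(\xi_v+\xi_w,\bar a)\le M^{-1}\|\xi_v+\xi_w\|_1\le1+\eta.$$

So at most one vertex $v$ has $(\xi_v,\bar a(s))>0.6$. That vertex, if it exists, is the guess.

Choose $\pi$ and $z\in\{\pm1\}^J$ uniformly and independently. Let $G$ be an independent table of standard Gaussian variables, and put $\sigma=\varepsilon/M$. Run the description on $u[t(\pi,z)+\sigma G]$. This makes sense even if the game is not bounded, since affine energies are defined for all $u$.

We first check the hypotheses of Lemma 3. Let

$$\psi_s(t)=\mathbb E_G\,P_{u[t+\sigma G]}(s).$$

Discard the records for which $\psi_s$ vanishes identically. The other $\psi_s$ are positive and smooth. They are log-concave by Eq. (1) and Prékopa's theorem, which states that marginals of log-concave functions are log-concave [21].

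The gradient bound is a standard Gaussian estimate. Differentiating the Gaussian density gives $\nabla\ln\psi_s=\mathbb E[G\mid s]/\sigma$. With $\zeta=\mathbb E[G\mid s]$, Jensen's inequality gives

$$e^{|\zeta|^2}\le\mathbb E[e^{\zeta\cdot G}\mid s]\le e^{|\zeta|^2/2}/\psi_s .$$

Hence $|\nabla\ln\psi_s|\le\sigma^{-1}\sqrt{-2\ln\psi_s}$.

For fixed $\pi$, the map $z\mapsto t(\pi,z)$ is affine and multiplies Euclidean distances by $\sqrt{2QM}$. Thus $p_s(z)=\psi_s(t(\pi,z))$ satisfies Lemma 3 with $L=\sqrt{2QM}/\sigma\le Q$. Taking $r=Q^2$, we find that replacing $z$ by $z^\circ$ changes the probability of a correct guess by at most $6/Q$.

The table $t(\pi,z^\circ)$ depends on $\pi$ only through the values of $\pi^{-1}$ outside $I_j\cup\{0\}$. Given $z$, $j$ and those values, $\pi^{-1}(0)$ is uniform among $Q+1$ candidates. With $z^\circ$, the guess is therefore correct with probability at most $1/(Q+1)$. With $z$, it is correct with probability at most $7/Q$. This bound persists after averaging over the auxiliary random numbers.

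All entries of $\sigma G$ lie in $[-\varepsilon,\varepsilon]$, except with probability at most $4|V|Me^{-M^2/2}\le1/2$. Hence there is a choice of $(\pi,z,G)$ with this property for which the guess is correct with probability at most $14/Q$.

The corresponding game is bounded, and its payoffs differ from those of $u[t(\pi,z)]$ by at most $\varepsilon/3$. Each of its $\varepsilon$-NE is thus a $2\varepsilon$-NE of $u[t(\pi,z)]$. By Lemma 2, each of them satisfies $(\xi_\omega,\mathbb Ea^0)>0.99$, and so does every point of their convex hull.

It follows that $x(s)$ is an $\varepsilon$-NE with probability at most $14/Q$. Moreover, the thermal average of $(\xi_\omega,\bar a(s))$ is at most $0.6+14/Q<0.99$. Both claims follow on choosing $\kappa>0$ such that $2^{\kappa N}\le Q/14$ for large $N$. ∎

The obstruction appears within the Public Goods game once punishments become selective. Add one unconditional cooperator to the $N$ players, and set $b=4(N+1)$ and $c=6$. Let a defector $k$ lose a fraction $\gamma_k\in[0,1]$ of her share, where $\gamma_k$ may depend on which other players cooperated.

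**Corollary 1.** *Theorem 1 holds with these games in place of bounded games, for energies affine in the punishment schedule $\gamma$.*

*Proof.* At a pure profile, the risk of player $k$ is $2-4\gamma_k(1+\sum_{\ell\ne k}n_\ell)$. Given a bounded game $u$ with risks $\mu_k\in[-2,2]$, choose

$$\gamma_k=\frac{2-\mu_k(n)}{4\,(1+\sum_{\ell\ne k}n_\ell)}\in[0,1].$$

This schedule is affine in $u$ and reproduces its risks, hence its $\varepsilon$-NE. A description of these games therefore yields a description of all bounded games with the same number of spins. ∎

The argument also applies to two players with many strategies, with regrets and read-outs defined in the same way.

**Corollary 2.** *There are $\varepsilon,\kappa>0$ such that, for large $K$, every classical description of two-player $K\times K$ games with at most $K^\kappa$ spins returns an $\varepsilon$-NE with probability at most $K^{-\kappa}$ on some bounded game.*

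*Proof.* We replace the writers and checkers by an imitation game, as in Refs. [9,11]. Take $\varepsilon=\eta^3/76$. The players choose $a$ and $a'$ from a grid of mesh at most $\sqrt\varepsilon$ in $[-1,1]^{4M}$. Here $M=\Theta(\log K)$, and strategies are duplicated to reach $K$. With $\|\cdot\|^2$ denoting the mean square of the coordinates, the payoffs are

$$-\|a-a'\|^2/4\qquad\text{and}\qquad\big(\|T(a)\|^2-\|a'-T(a)\|^2\big)/5.$$

They are affine in $t$, and bounded when its entries lie in $[-2,2]$. Changing the entries by at most $\varepsilon$ changes each regret by at most $\varepsilon$.

For $t=t(\pi,z)$ with $z\in\{\pm1\}^J$, a $2\varepsilon$-NE has $\mathbb E\|a-\mathbb Ea'\|^2\le17\varepsilon$ and $\mathbb E\|a'-\mathbb ET\|^2\le21\varepsilon$. Hence $\mathbb E\|a-\mathbb ET\|^2\le76\varepsilon=\eta^3$. The Markov and Cauchy–Schwarz inequalities give the hypothesis of Lemma 1, and so the conclusion of Lemma 2. The rest of the proof of Theorem 1 is unchanged, with $Q=K^{\Omega(1)}$. ∎

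## IV. Non-commuting risk operators

The operators of Ref. [7] are diagonal in the configuration basis, which is what leads to Eq. (1). We now use the same cooperation risks as off-diagonal couplings. The ground state can then hold exponentially many risks in its amplitudes, a device familiar from quantum communication [22].

**Theorem 2.** *For every $N$ and $0<\varepsilon\le1/2$, there is a Hamiltonian $\hat H(u)$ on $O(N\log(1/\varepsilon))$ qubits, affine in $u$, with the following property. For every bounded game, measuring any ground state in the standard basis and applying a fixed read-out gives an $\varepsilon$-NE with probability one.*

*Proof.* Put $q=\lceil64/\varepsilon^2\rceil$. Let $S$ be the set of pairs $s=(x,\nu)\in[0,1]^N\times[-2,2]^N$ whose coordinates are multiples of $1/q$ and which satisfy $N^{-1}\sum_k\rho(x_k,\nu_k)\le\varepsilon/2$. The set $S$ does not depend on $u$. Regard $\nu$ as a list of declared risks, with mismatch

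$$D(s)=\sum_k[\mu_k(x)-\nu_k]^2 .$$

Since $\rho$ is $1$-Lipschitz in its second argument, $D(s)\le N\varepsilon^2/4$ implies that $x$ is an $\varepsilon$-NE.

Such an $s$ exists by sampling, as in Ref. [23]. Let $x^*$ be an exact NE, and let the $qx_k$ be independent binomial variables with parameters $(q,x_k^*)$. Expand the multilinear function $\mu_k$ around $x^*$. The monomials are orthogonal, and each nonconstant one has mean square at most $1/q$ times its value for $q=1$. For $q=1$, the variance of $\mu_k$ is at most $4$. So $\mathbb E[\mu_k(x)-\mu_k(x^*)]^2\le4/q$, and some $x$ on the grid satisfies

$$\frac1N\sum_k\Big\{4(x_k-x_k^*)^2+[\mu_k(x)-\mu_k(x^*)]^2\Big\}\le\frac5q .$$

Round $\mu_k(x^*)$ to the grid to obtain $\nu_k$. The regrets vanish at $x^*$, and $\rho$ is $2$-Lipschitz in its first argument. Hence both $N^{-1}\sum_k\rho(x_k,\nu_k)$ and $\sqrt{D/N}$ are at most $\sqrt{5/q}+1/q\le\varepsilon/2$. Thus $\min_SD\le N\varepsilon^2/4$.

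Take one register with basis $|s\rangle$, $s\in S$, and another with basis $|\emptyset\rangle$ and $|s',k\rangle$, where $s'=(x',\nu')\in S$. Define

$$\hat H(u)=-\sum_{s}|s\rangle\langle s|\otimes\sum_{s'\ne s}\sum_k[\mu_k(x')-\nu'_k]\,\Big(|s',k\rangle\langle\emptyset|+|\emptyset\rangle\langle s',k|\Big).$$

This operator is affine in $u$. Its block $s$ has the form $-|\phi\rangle\langle\emptyset|-|\emptyset\rangle\langle\phi|$, with $|\phi\rangle$ orthogonal to $|\emptyset\rangle$. The lowest eigenvalue of the block is

$$-\|\phi\|=-\Big[\sum_{s'\in S}D(s')-D(s)\Big]^{1/2}.$$

The sum over $S$ is the same in all blocks. Every ground state is therefore supported on minimizers of $D$, and reading $x$ from the first register gives an $\varepsilon$-NE.

The dimension is $|S|(1+N|S|)=2^{O(N\log(1/\varepsilon))}$. To embed the space in qubits, assign energy $1$ to the unused basis states. ∎

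## V. Conclusion

In this paper, we determined the size of a classical Hamiltonian, affine in the payoffs, that yields an approximate NE of every bounded two-strategy game. At small constant accuracy the answer is $2^{\Theta(N)}$ spins, against $N$ for potential games. Temperature, hidden spins and iteration on sampled averages do not change this order. With non-commuting risk operators, $O(N)$ qubits suffice.

These results have definite limits. The hard games have many-body payoffs, and the constants are small. A Hamiltonian whose mean fields are given as an exact self-consistent solution is not affine in general, so Theorem 1 constrains it only when those fields are obtained by sampling. The quantum Hamiltonian has many-body terms, and we claim no useful spectral gap, so it does not provide a fast algorithm. The best exponent $\kappa$ at a given accuracy remains open.
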